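\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}

\begin{document}
\title{Which Walk Lengths Reveal a Planted Partition?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Counting the walks between two vertices is a cheap way to guess whether they lie in the same cluster. It underlies the streaming partitioner of Tsourakakis \cite{tsou}, who argued that length 2 is the best choice in the planted partition model.

We ask what the counts reveal when several lengths may be combined in an arbitrary way. For every finite set $T$ of lengths we find an explicit exponent $\alpha(T)$ such that the counts classify a pair of vertices with high probability if and only if the gap satisfies $p-q\gg n^{-\alpha(T)}$. With one length, 2 is indeed best and the threshold is $n^{-1/4}$. With two lengths, the best choice is 3 together with any longer length, and the threshold is $n^{-1/3}$. With three lengths there is no best choice, and the exponent approaches $1/2$. The lower bounds hold for all functions of the exact integer counts and rest on a local limit theorem for walks. Integrality does matter: a single count of length $t\ge3$ can beat a coin flip far below its threshold, and whether it does is not monotone in the gap.
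\end{abstract}

\section{Introduction}
\label{sec:intro}

A streaming graph partitioner must place each arriving vertex quickly, so it relies on simple scores. The first such algorithms counted the neighbors of the vertex on each machine \cite{sk,fennel,stanton}. Tsourakakis \cite{tsou} proposed to count longer walks, from the new vertex to a representative of each cluster. This reduces partitioning to a question about two vertices: do the numbers of walks between $u$ and $v$ tell us whether they are in the same cluster?

In the planted partition model with edge probabilities $p>q$, the count of length $t$ answers this question once $p-q$ exceeds about $n^{-1/(2t)}$ \cite{zw,tsou}. The guarantee deteriorates with $t$, which is the sense in which \cite[Theorem 5]{tsou} finds length 2 optimal. That argument compares sufficient conditions for one rule applied to one count. However, computing the count of length $t$ by repeated multiplication produces all the shorter counts for free, and each count is an integer whose low-order digits might also be useful. We determine the smallest gap at which \emph{any} rule based on a given set of lengths can succeed.

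\spara{Summary of our contributions.}
\begin{itemize}
\item We find the threshold $n^{-\alpha(T)}$ for every finite set $T$ of lengths, with no logarithmic slack (Theorem~\ref{thm:main}). For all lengths up to $t$ the exponents are
\[
\begin{array}{c|cccccc|c}
t&2&3&4&5&6&7&t\ge5\\ \hline
\alpha&1/4&1/4&1/3&1/3&3/8&2/5&(t-3)/(2t-4)
\end{array}
\]
The optimal rules are simple. For two clusters and $n^{-1/2+1/(2s)}\ll p-q\ll1$, it suffices to check whether the counts satisfy $w_sw_{s+2}>w_{s+1}^2$.

\item For all lengths up to $t\ge5$ we compute the limiting error of the best rule in the critical window (Theorem~\ref{thm:window}). The two longest counts are spent entirely on cancelling the top eigenvalue and its eigenvector.

\item At gaps of order $n^{-1/t}$, the count of length $t\ge 3$ beats a coin flip exactly when a certain limit is not an integer (Theorem~\ref{thm:arith}). In this weak sense length 3 outperforms length 2 even by itself.
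\end{itemize}

\spara{Structure of the paper.} Section~\ref{sec:related} covers earlier work and our tools. Section~\ref{sec:alg} states the results, analyzes the classification rule and proves that it is optimal. Section~\ref{sec:concl} lists open questions.

\section{Related Work}
\label{sec:related}

\subsection{Existing Work}

\spara{Planted partition model.} With access to the whole graph, the partition can be recovered at gap $n^{-1/2+\epsilon}$ \cite{ck,mcs}. Zhou and Woodruff \cite{zw} analyzed clustering by powers of the adjacency matrix, and \cite{tsou} carried their analysis to streams. Both reach the exponent $1/4$. We know of no earlier lower bound that applies to all functions of the walk counts between two vertices, even for one length $t\ge3$.

\spara{Combining walks.} Weighted sums of walk counts go back to Katz \cite{katz}. Kloumann, Ugander and Kleinberg \cite{kuk} study how to weight the landing probabilities of a random walk in a block model. Centered sums over non-backtracking or self-avoiding walks reach the Kesten--Stigum bound \cite{mns,hs}, but they are not functions of the counts considered here. Cancelling a dominant geometric term with consecutive terms of a sequence is a classical device \cite{aitken}, and Abbe and Sandon \cite{as} applied it to neighborhood statistics of sparse block models. Our three-length rule uses the same idea. Our main work is to show that nothing does better.

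\spara{Local limit theorems.} For $G(n,p)$ such theorems are known for triangles \cite{gk}, cliques \cite{berk}, connected subgraphs \cite{ss} and several subgraphs jointly \cite{ssz}. From these papers we take the strategy of decoupling, of expanding the small terms in a Taylor series, and of working in nonlinear coordinates related to Janson's orthogonal decomposition \cite{janson}. The failure of a local limit theorem caused by a dominant lattice term, which drives Theorem~\ref{thm:arith}, also appears in \cite{ss}. Those results do not cover rooted walks in a planted model, so we prove what we need.

\subsection{Theoretical Preliminaries}

Write $\e(y)=\exp(2\pi \mathrm{i}y)$, and let $\|y\|$ be the distance from a real number $y$ to the nearest integer. The first lemma is standard \cite{od}. The second follows from $j$ applications of the Cauchy--Schwarz inequality.

\begin{lemma}[Hypercontractivity]\label{lem:hyp}
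If $P$ is a polynomial of degree at most $t$ in independent Bernoulli variables with means in $[c,1-c]$, then $\|P\|_K\le C(c,t,K)\|P\|_2$ for every $K\ge2$.
\end{lemma}

\begin{lemma}[Decoupling]\label{lem:dec}
Let $F$ be a real function of independent variables, among which $j$ disjoint blocks are marked. Take a second independent copy of each block, and let $\Delta F$ be the alternating sum of $F$ over the $2^j$ choices of copies. Then $|\E\,\e(F)|^{2^j}\le\E\,\e(\Delta F)$.
\end{lemma}

\begin{lemma}\label{lem:low}
Let $f_1,f_2,\dots,f_m$ be functions of modulus one of separate independent variables. If $P$ is a sum of terms that each depend on at most $K$ of the variables, then
\[
\Big|\E\, P\prod_a f_a\Big|\le 2^{K/2}\|P\|_2\exp\Big(-\tfrac14\sum_a\Var f_a\Big).
\]
\end{lemma}
\begin{proof}
Write $f_a=\E f_a+(f_a-\E f_a)$ and expand the product into orthogonal terms. Those with more than $K$ centered factors contribute nothing. The others have total squared norm at most $2^K\prod_a(|\E f_a|^2+\frac12\Var f_a)=2^K\prod_a(1-\frac12\Var f_a)$.
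\end{proof}

We call two sequences of random vectors \emph{close} if the total variation distance between their laws tends to zero. A fixed nondegenerate Gaussian vector is close to its translate by $o(1)$. We also need a nonlinear version of this fact.

\begin{lemma}\label{lem:pert}
Let $(\xi',\xi'')$ be a nondegenerate Gaussian vector with $\xi'\in\mathbb R^a$. Let $F_n,G_n$ be measurable functions of it with values in $\mathbb R^a$, continuously differentiable in $\xi'$. Suppose that, uniformly on bounded sets, $F_n-G_n\to0$ and both Jacobians in $\xi'$ tend to a constant invertible matrix $J$. Then $(F_n,\xi'')$ and $(G_n,\xi'')$ are close.
\end{lemma}
\begin{proof}
Condition on $\xi''$ and subtract $F_n(0,\xi'')$ from both maps. On each fixed ball they converge in $C^1$ to $\xi'\mapsto J\xi'$, and so are eventually injective. By the change of variables formula both conditional laws converge in total variation to that of $J\xi'$. Now average over $\xi''$.
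\end{proof}

\section{Proposed Algorithm and its Optimality}
\label{sec:alg}

Sections~\ref{sub:model} and~\ref{sub:not} fix the model and the notation. Section~\ref{sub:res} states the theorems and expresses the counts through centered statistics. Section~\ref{sub:upper} analyzes the rule. Section~\ref{sub:llt} proves the local limit theorem, and Section~\ref{sub:lower} derives the lower bounds from it.

\subsection{Planted Partition Model}
\label{sub:model}

The graph $G(n,k,p,q)$ has $k\ge2$ clusters $C_1,\dots,C_k$ of exactly $n/k$ vertices each. Edges appear independently, with probability $p$ inside a cluster and $q<p$ between clusters. We keep $k$ fixed. The probabilities may depend on $n$ but stay in a fixed compact subinterval of $(0,1)$.

Fix $u\in C_1$. The second vertex $v\ne u$ lies in $C_1$ under the hypothesis \emph{same} and in $C_2$ under the hypothesis \emph{different}. Put $\chi=k-1$ in the first case and $\chi=-1$ in the second.

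\subsection{Notation}
\label{sub:not}

Let $A$ be the adjacency matrix and $w_s=(A^s)_{uv}$. Fix a finite nonempty set $T$ of integers $s\ge2$. A \emph{rule} sees $n,k,p,q$, the bit $A_{uv}$ and the counts $(w_s)_{s\in T}$. Let $\Adv(T)$ be the total variation distance between the laws of these observations under the two hypotheses. The two error probabilities of the best rule sum to $1-\Adv(T)$. So classification with high probability (\emph{whp}) is possible exactly when $\Adv(T)\to1$.

Let $t$ be the largest element of $T$ and $t'$ the second largest, if there is one. We call these lengths \emph{long} and the other elements of $T$ \emph{short}. Define
\[
\beta_t=1,\qquad \beta_{t'}=\min(2,t'-1),\qquad \beta_s=s-1\ \ (s\text{ short}),\qquad
\alpha(T)=\max_{s\in T}\frac{\beta_s}{2s}.
\]
We also use
\[
\lambda=\frac{n(p+(k-1)q)}{k},\quad \theta=\frac{p-q}{p+(k-1)q},\quad \kappa=\frac n\lambda,\quad \delta=n^{-1/2},\quad \tau=\max(\theta,\delta),
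\]
and the normalized counts $\omega_s=nw_s/\lambda^s$. Note that $\theta$ has the order of $p-q$. Constants may depend on $k$, $T$ and the interval containing $p,q$.

\subsection{Results and useful lemmas}
\label{sub:res}

\begin{theorem}\label{thm:main}
For every $T$ the following hold.
\begin{enumerate}
\item[(a)] If $(p-q)n^{\alpha(T)}\to\infty$, the rule of Section~\ref{sub:upper} is correct whp.
\item[(b)] If $p-q=O(n^{-\alpha(T)})$, then $\limsup\Adv(T)<1$.
\item[(c)] If $p-q=o(n^{-\alpha(T)})$, and $T$ is neither $\{2,3\}$ nor a singleton $\{t\}$ with $t\ge3$, then $\Adv(T)\to0$.
\end{enumerate}
\end{theorem}

Thus one length gives $\alpha=1/(2t)$. Two lengths give $1/4$ if $t'=2$ and $1/t'$ otherwise. The lengths $s,s+1,s+2$ give $1/2-1/(2s)$ for $s\ge3$.

\begin{theorem}\label{thm:window}
Let $T=\{2,\dots,t\}$ with $t\ge5$, and suppose that for some $\ell\in[0,\infty)$,
\[
\frac{k^2}{n}\left(\frac{n(p-q)^2}{k^2p(1-p)}\right)^{t-2}\to\ell^2 .
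\]
Then $\Adv(T)\to2\Phi(\ell/2)-1$, where $\Phi$ is the standard normal distribution function.
\end{theorem}

The next theorem shows that the exceptions in Theorem~\ref{thm:main}(c) are necessary.

\begin{theorem}\label{thm:arith}
Let $t\ge3$ and suppose that $n(p-q)^t/(p+(k-1)q)^{t-1}\to\ell<\infty$. If $\ell$ is an integer, then $\Adv(\{t\})\to0$. Otherwise $\liminf\Adv(\{t\})>0$.
\end{theorem}

\spara{Centered statistics.} Let $W=A-\E A$ and $H=W-pI$. Then $L=A-H$ is the block matrix with entries $p$ and $q$, diagonal included. An \emph{end} is one of $u,v,C_1,\dots,C_k$. An \emph{index} $i$ consists of a length $1\le j\le t$ and an unordered pair of ends $z,z'$. We exclude the pairs $uu$ and $vv$, and we exclude $uv$ at length 1. Set
\[
Y_i=\one_z^\top H^j\one_{z'}\quad(\text{halved if }z=z'),\qquad
\nu_i=j-1+(\text{number of clusters among }z,z'),
\]
where a repeated cluster is counted twice. Indices with ends $uv$ are \emph{direct}, and the others are \emph{auxiliary}. Among those of length $j$, let $\cU_j$ contain the vertex--cluster indices and $\cN_j$ the cluster--cluster indices. Put
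\[
x_i=\delta^{\nu_i}Y_i\quad(i\text{ direct}),\qquad x_i=\delta^{\nu_i}(Y_i-\E Y_i)\quad(i\text{ auxiliary}).
\]
The expectations in this definition are always unconditional.

\begin{lemma}\label{lem:clt}
(i) For an index $i$ of length $j$ we have $\E Y_i=O(n^{\nu_i-j/2})$ and $\E x_i^2=O(1)$.

(ii) Suppose that $p,q\to\rho$, and condition on the value of $A_{uv}$. Then $x$ converges in law to a nondegenerate Gaussian vector $\xi$, which is the same under both hypotheses. Coordinates of $\xi$ with different ends, or with lengths of different parity, are uncorrelated. The variance of $\xi_{j,uv}$ given the shorter direct coordinates is $(\rho(1-\rho))^j$.
\end{lemma}

\begin{proof}
It suffices to treat $W^j$, since the bounds below show that the lower powers in $(W-pI)^j$ contribute lower orders. Expand $\one_z^\top W^j\one_{z'}$ over walks. Since $W_e$ takes two values, $W_e^m=\E W_e^m+c_{e,m}W_e$ with bounded $c_{e,m}$. So each walk gives a combination of products $\prod_{e\in F}W_e$, where $F$ is a set of its edges containing all those it uses only once.

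Call vertices other than $u,v$ \emph{free}. Group the terms by the shape of the walk, including its visits to $u,v$, and by $F$. Suppose the walk has $f$ free vertices covered by $F$ and $g$ other free vertices, and visits $h$ of the vertices $u,v$. Note that $h\ge j+1-\nu_i$. By orthogonality, the group has $L^2$ norm $O(n^{f/2+g})$.

If $F$ is empty, the walk has at most $j/2$ distinct edges, so $g\le j/2+1-h\le\nu_i-j/2$. This bounds the mean. For direct indices the bound is $o(n^{\nu_i/2})$.

Otherwise, let $r\ge1$ be the number of components of the graph formed by $F$ and the visited vertices among $u,v$. Then $|F|\ge f+h-r$. The walk is connected, so it has at least $g+r-1$ further edges, each used at least twice. Hence
\[
f+2g\le j+2-h-r\le\nu_i,
\]
which proves (i). Equality forces the walk to trace a tree, to use the edges of $F$ once and the others twice, and to visit $u$ or $v$ only if it is one of the ends $z,z'$. In that case $F$ is the path between the endpoints of the walk, and it has length $j-2g$.

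Let $X_i=\delta^{\nu_i}\sum\prod_eW_e$, where the sum is over paths of length $j$ between $z$ and $z'$ with $\nu_i$ free vertices. When $p,q\to\rho$, we have shown that up to $o(1)$ in $L^2$, the variable $x_i$ is $X_i$ plus a fixed linear combination of shorter path sums with the same ends and parity. These may include $W_{uv}$, which the conditioning makes constant. The other path sums do not involve the edge $uv$.

Consider a mixed moment of the $X_i$. A tuple of paths contributes only if it covers each of its edges, and hence each of its free vertices, at least twice. In the limit only tuples covering each free vertex exactly twice survive. Two paths that share a free vertex then share all their edges at that vertex, and by continuing along the path we see that they coincide. This gives Wick's formula for independent Gaussians. Their variances are positive and do not depend on the hypothesis, and for a direct index the variance is $(\rho(1-\rho))^j$. Part (ii) follows.
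\end{proof}

\spara{The counts in terms of $x$.} Let $B$ be the $n\times k$ matrix with columns $\sqrt{k/n}\,\one_{C_a}$, and let $\phi=k^{-1/2}(1,\dots,1)^\top$. Then $L=\lambda B\Theta B^\top$ with $\Theta=\phi\phi^\top+\theta(I-\phi\phi^\top)$. Define
\[
U_j=\sqrt n\,\lambda^{-j}B^\top H^j\one_u,\qquad V_j=\sqrt n\,\lambda^{-j}B^\top H^j\one_v,\qquad N_j=\lambda^{-j}B^\top H^jB .
\]
Expanding $(H+L)^s$ gives, for $2\le s\le t$,
\begin{equation}\label{eq:omega}
\omega_s=\Omega_s(x)+\kappa^s\delta^{s-1}x_{s,uv},\qquad
\Omega_s=\sum_{l\ge1}\ \sum_{j_0+\dots+j_l=s-l}U_{j_0}^\top\Theta N_{j_1}\Theta\cdots N_{j_{l-1}}\Theta V_{j_l}.
\end{equation}
We regard $\Omega_s$ as a polynomial in the auxiliary coordinates of $x$.

Estimates involving $x$ will be uniform over bounded sets of $x$. By Lemma~\ref{lem:clt}(i) they then hold in probability. That lemma and $\E H=-pI$ give
\begin{equation}\label{eq:sizes}
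U_j,V_j,N_j=O(\delta^j),\qquad N_1=O(\delta^2).
\end{equation}
A unit change in a coordinate of $x$ in $\cU_j$ changes $U_j$ or $V_j$ by order $\delta^j$. A unit change in a coordinate in $\cN_j$ changes $N_j$ by order $\delta^{j+1}$. Finally, $N_0=I$, $\phi^\top U_0=\phi^\top V_0=1$ and $U_0^\top\Theta^sV_0=1+\chi\theta^s$.

\subsection{Path-$T$ classification}
\label{sub:upper}

The rule corrects each count by a prediction made from the longer ones. Define the scores
\begin{equation}\label{eq:scores}
S_t=\omega_t-1,\qquad S_{t'}=\omega_{t'}-\omega_t,\qquad
S_s=\omega_s-\omega_{t'}\Big(\frac{\omega_{t'}}{\omega_t}\Big)^{\frac{t'-s}{t-t'}}\quad(s\text{ short}).
\end{equation}
The long counts are positive whp. On that event \eqref{eq:scores} is an invertible change of variables, and it does not depend on the hypothesis.

\begin{center}
\fbox{\begin{minipage}{0.85\linewidth}
\begin{enumerate}
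\item Compute $(w_s)_{s\in T}$ by multiplying $\one_u$ by $A$ a total of $t$ times.
\item If $\theta>1/\log n$, let $s=t$. Otherwise let $s\in T$ maximize $\beta_s/s$.
\item Answer \emph{same} if $S_s>(k/2-1)\theta^s$, and \emph{different} otherwise.
\end{enumerate}
\end{minipage}}
\end{center}

The reason it works is that the large fluctuations of all the counts lie along one geometric sequence, which has only two parameters.

\begin{lemma}\label{lem:geom}
Suppose that $\tau\to0$. For every graph whose auxiliary coordinates are bounded, there are numbers $K=1+O(\delta)$ and $\Lambda=1+O(\delta^2)$ such that
\[
\Omega_s=K\Lambda^s+\chi\theta^s+O(\delta\tau^{s-1})\qquad(2\le s\le t).
\]
\end{lemma}

\begin{proof}
Let $M=A-\lambda\one\one^\top/n=H+\lambda\theta B(I-\phi\phi^\top)B^\top$. Expanding as in \eqref{eq:omega} and using \eqref{eq:sizes},
\[
n\lambda^{-s}(M^s-H^s)_{uv}=\chi\theta^s+O(\delta\tau^{s-1}).
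\]
Put $b_j=\lambda^{-j}(M^j\one)_u$, $c_j=\lambda^{-j}(M^j\one)_v$ and $m_j=\lambda^{-j}\one^\top M^j\one/n$, so that $b_0=c_0=m_0=1$. Since $M\one=H\one$, the same expansion gives
\[
b_j,c_j=O(\delta\tau^{j-1})\ \ (j\ge1),\qquad m_1=O(\delta^2),\qquad m_j=O(\delta^2\tau^{j-2})\ \ (j\ge2).
\]
Let $b(y),c(y),m(y)$ be the generating polynomials of these sequences up to degree $t$. Expanding $(M+\lambda\one\one^\top/n)^s$ shows that $n\lambda^{-s}(A^s-M^s)_{uv}$ is the coefficient of $y^s$ in
\[
F(y)=\frac{y\,b(y)c(y)}{1-y\,m(y)}.
\]
On the disc $|y|\le\epsilon/\tau$, each of $b,c,m$ is $1+O(\delta|y|)$. If $\epsilon$ is a small constant, Rouch\'e's theorem shows that the denominator has exactly one zero $y_0$ in this disc. Near 1 we have $m=1+O(\delta^2)$, so $y_0$ is real and equals $1+O(\delta^2)$. Set $\Lambda=1/y_0$ and $K=b(y_0)c(y_0)/(m(y_0)+y_0m'(y_0))$. By the residue theorem the coefficient equals
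\[
K\Lambda^s+\frac1{2\pi\mathrm i}\oint_{|y|=\epsilon/\tau}F(y)\,y^{-s-1}\,dy .
\]
On this circle $F(y)=y/(1-y)+O(\delta/\tau)$. The first term integrates to zero, and the second contributes $O(\delta\tau^{s-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By \eqref{eq:omega} and \eqref{eq:sizes} we always have $S_t=\chi\theta^t+O(\delta)$. This settles the case $\theta>1/\log n$, so assume that $\tau\to0$. By Lemma~\ref{lem:geom},
\[
S_{t'}=\chi\theta^{t'}+O(\delta^{\beta_{t'}}+\delta\tau^{t'-1}+\tau^{t'+1}).
\]
A short score vanishes on geometric sequences, so
\begin{equation}\label{eq:short}
S_s=\chi\theta^s+\kappa^s\delta^{s-1}x_{s,uv}+O(\delta\tau^{s-1}+\tau^{s+1})\qquad(s\text{ short}).
\end{equation}
For the chosen length $s$, the assumption says that $\theta^s/\delta^{\beta_s}\to\infty$. As $\beta_s<s$, this forces $\theta/\delta\to\infty$. Hence $S_s/\theta^s\to\chi$ in probability, and $k/2-1$ lies strictly between the two values of $\chi$.
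\end{proof}

\subsection{A local limit theorem for walks}
\label{sub:llt}

Two sequences of integer vectors can have the same Gaussian limit and disjoint supports. So Lemma~\ref{lem:clt} alone gives no lower bound, and we must describe the law of $Y$ point by point. In this section $p,q\to\rho$ and we condition on $A_{uv}$.

Number the indices $1,\dots,D$ by increasing length and, within a length, by increasing $\nu_i$. For each $i$ there is a polynomial $f_i$ in the shorter auxiliary statistics such that
\begin{equation}\label{eq:lattice}
Y_i+f_i(Y)\in\mathbb Z .
\end{equation}
For $z\ne z'$, take this integer to be $\one_z^\top A^j\one_{z'}$ and expand $A=H+L$. For $z=z'=C$, pair each walk with its reversal. This shows that $\one_C^\top A^j\one_C$ is even when $j$ is odd, and has the parity of $\one_C^\top A^{j/2}\one$ when $j$ is even. Subtract the latter quantity if $j$ is even, and halve.

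Let $\mathcal L\subset\mathbb R^D$ be the set of all solutions of \eqref{eq:lattice}. We \emph{round} a real vector to $\mathcal L$ by moving its coordinates, in order, to the nearest value allowed by \eqref{eq:lattice}. Up to a null set, the vectors that round to $y\in\mathcal L$ form the unit cube centered at $y$. We write $[\,\cdot\,]$ for this operation expressed in the coordinates $x$.

\begin{lemma}\label{lem:fourier}
Suppose that $|\vartheta_i|\le n^{\nu_i/2}/2$ for all $i$, and let $R=\max_i|\vartheta_i|$. Then for every $K$ we have $|\E\,\e(\vartheta\cdot x)|\le C_K(1+R)^{-K}$.
\end{lemma}

\begin{proof}
We may assume that $R$ is large. Let $\eta_l=(3t+3)^{1-l}$, let $i$ be the last index with $|\vartheta_i|\ge R^{\eta_i}$, and put $Q=R^{\eta_{i+1}}$. Then
\[
|\vartheta_i|\ge Q^{3t+3},\qquad |\vartheta_l|\le Q\quad(l>i).
\]
Since $Q\ge R^{\eta_{D+1}}$, it suffices to prove a bound $O(Q^{-K})$ for every $K$. Put $a=\vartheta_i\delta^{\nu_i}$ and $m=\lfloor n/Q^4\rfloor$. From $\nu_i\le t+1$ we get $n\ge Q^6$, and so
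\begin{equation}\label{eq:am}
|a|\le\tfrac12,\qquad m\ge Q^2/2,\qquad a^2m^{\nu_i}\ge cQ^2 .
\end{equation}

\spara{Isolating one statistic.} Let $i$ have length $j$ and ends $z,z'$. Choose disjoint vertex sets $I_0,\dots,I_j$, called layers, as follows. If $z$ is a vertex, then $I_0=\{z\}$. Otherwise $I_0$ consists of $m$ free vertices of $z$. Choose $I_j$ in the same way from $z'$, and let every other layer consist of $m$ free vertices. Exactly $\nu_i\ge1$ layers are made of free vertices. Apply Lemma~\ref{lem:dec}, with the pairs between $I_{h-1}$ and $I_h$ as block $h$.

The operator $\Delta$ kills every monomial that misses a block. A walk of length at most $j$ that meets all the blocks must cross the layers in order, forwards or backwards. Such a walk is counted by $Y_i$, and otherwise only by statistics with more cluster ends. Hence $\Delta x_l=0$ for $l<i$, and
\[
\Delta(\vartheta\cdot x)=a\,\one^\top G_1\cdots G_j\one+Z,\qquad Z=\sum_{l>i}\vartheta_l\,\Delta x_l .
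\]
Here $G_h$ is the difference of the two copies of block $h$. Its entries are independent and symmetric, lie in $\{0,\pm1\}$, and are nonzero with probability between $c$ and $1/2$. So each entry $g$ satisfies
\begin{equation}\label{eq:entry}
0\le\E\,\e(rg)\le1-c\|r\|^2\qquad(r\in\mathbb R).
\end{equation}

\spara{The remainder is small.} Expand $x_l$ in the orthogonal products $\prod_{e\in F}W_e$. Each product touches at most $2t$ vertices, the variance of $x_l$ is bounded, and the free vertices of a cluster play symmetric roles. So the terms touching a given free vertex have total squared norm $O(1/n)$. Every term that survives $\Delta$ touches a fixed layer of $m$ free vertices. Therefore $\|Z\|_2=O(Q\sqrt{m/n})=O(1/Q)$.

Let $P$ be the Taylor polynomial of $\e(Z)$ of order $K-1$. By Lemma~\ref{lem:hyp}, $\E|\e(Z)-P|=O(Q^{-K})$ and $\|P\|_2=O(1)$. The degree of $P$ in the edge variables is at most $Kt$.

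\spara{The main term oscillates.} Define
\[
\Gamma_h=\sum_{y\in I_h}\big\|a(\one^\top G_1\cdots G_h)_y\big\|^2,\qquad\text{so that }\Gamma_0=a^2|I_0| .
\]
Fix $1\le h<j$ and condition on the earlier blocks. The $m$ summands of $\Gamma_h$ are then independent. Each has the form $\|X\|^2$ with $X=\sum_yr_yg_y$, where the $g_y$ are entries of $G_h$, $|r_y|\le1/2$ and $\sum r_y^2=\Gamma_{h-1}$. Writing $\gamma=\min(1,\Gamma_{h-1})$ and using \eqref{eq:entry},
\[
\E\|X\|^2\ge c\,(1-\E\,\e(X))\ge c'\gamma,\qquad \E\|X\|^4\le\min(1,\E X^4)\le3\gamma^2 .
\]
By the Paley--Zygmund and Chernoff inequalities, $\Gamma_h\ge cm\gamma$ except with probability $\exp(-cm)$. Iterating and using \eqref{eq:am}, we find that except with probability $O(\exp(-cQ^2))$,
\[
|I_j|\,\Gamma_{j-1}\ge c\min(m,a^2m^{\nu_i})\ge c'Q^2 .
\]

Now condition on everything but the two copies of block $j$. Then $\e(a\one^\top G_1\cdots G_j\one)$ is a product of independent factors, one for each pair in that block. By \eqref{eq:entry} their variances sum to at least $c|I_j|\Gamma_{j-1}$. Lemma~\ref{lem:low} and the Cauchy--Schwarz inequality give
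\[
\big|\E\,P\,\e(a\one^\top G_1\cdots G_j\one)\big|=O(\exp(-cQ^2)).
\]
Hence $|\E\,\e(\vartheta\cdot x)|^{2^j}=O(Q^{-K})$, and $K$ was arbitrary.
\end{proof}

\begin{theorem}\label{thm:llt}
Under each hypothesis, $x$ is close to the rounded Gaussian vector $[\xi]$.
\end{theorem}

\begin{proof}
The first coordinate in which two points of $\mathcal L$ differ does so by a nonzero integer. So although $\mathcal L$ need not be a lattice, every $y\in\mathcal L$ satisfies
\[
\Pr[Y=y]=\int_{[-1/2,1/2]^D}\E\,\e\big(a\cdot(Y-y)\big)\,da .
\]
Substitute $a_i=\vartheta_i\delta^{\nu_i}$. Lemma~\ref{lem:clt}(ii) gives pointwise convergence of the characteristic function of $x$, and Lemma~\ref{lem:fourier} gives an integrable bound. So, uniformly in $y$, the quantity $\Pr[Y=y]\prod_i\delta^{-\nu_i}$ differs by $o(1)$ from the density of $\xi$ at the point corresponding to $y$.

Add to $Y$ an independent uniform point of $[-1/2,1/2]^D$ and normalize. The density of the result converges pointwise to that of $\xi$, so the two are close by Scheff\'e's lemma. Rounding both proves the theorem.
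\end{proof}

\subsection{Optimality of path-$T$ classification}
\label{sub:lower}

In all the remaining claims $p-q=O(n^{-\alpha(T)})$. Thus $\tau\to0$ and
\begin{equation}\label{eq:regime}
\tau^s=O(\delta^{\beta_s})\qquad(s\in T).
\end{equation}
By passing to subsequences we may assume that $p,q\to\rho$. The two laws of $A_{uv}$ are close, so it suffices to prove each claim conditionally on either value of this bit.

Let $\Omega_s^0$ be $\Omega_s(x)$ with all coordinates outside $\cU_1$ set to zero. It depends only on the numbers of neighbors of $u$ and $v$ in each cluster. The next lemma says that these are the only auxiliary statistics whose integrality remains visible in the counts.

\begin{lemma}\label{lem:model}
There is a nondegenerate Gaussian vector $(\zeta_s)_{s\in T}$, independent of the graph and with a law that depends neither on $n$ nor on the hypothesis, with the following property. Define real numbers $(\omega_s)_{s\in T}$ through \eqref{eq:scores} and
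\begin{equation}\label{eq:model}
\omega_s=\Omega_s^0+\delta^{\min(2,s-1)}\zeta_s\quad(s\text{ long}),\qquad
S_s=\chi\theta^s+\delta^{s-1}\zeta_s\quad(s\text{ short}).
\end{equation}
Then the vector of nearest integers to $\lambda^s\omega_s/n$ is close to $(w_s)_{s\in T}$. Moreover $\zeta_s=\rho^{-s}\xi_{s,uv}$ for short $s$, while for long $s\ge4$ the variable $\zeta_s$ is a linear form in the auxiliary coordinates of $\xi$.
\end{lemma}

\begin{proof}
Rounding a direct coordinate amounts to rounding $w_s$, and it affects no other coordinate. So by Theorem~\ref{thm:llt} we may start from the real numbers
\[
\omega_s=\Omega_s([\xi])+\kappa^s\delta^{s-1}\xi_{s,uv},
\]
and it suffices to show that they are close to those in \eqref{eq:model}.

\spara{Short lengths.} Whp $[\xi]$ is the value of $x$ for some graph, so Lemma~\ref{lem:geom} applies and \eqref{eq:short} holds with $\xi_{s,uv}$ in place of $x_{s,uv}$. By \eqref{eq:regime}, its error term is $O(\delta^{s-1+1/s}+\tau\delta^{s-1})=o(\delta^{s-1})$. This term does not involve the direct coordinates of short length, which form a nondegenerate Gaussian vector given all the other coordinates. So we may drop it and replace $\kappa$ by $1/\rho$. The short scores now have the required form. Their coordinates belong to $\xi''$ in each use of Lemma~\ref{lem:pert} below.

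\spara{Smoothing the long lengths.} The auxiliary groups are rounded in the order $\cU_1,\cN_1,\cU_2,\cN_2,\dots$. A \emph{hybrid} is obtained from $\xi$ by rounding an initial segment of these groups. Its rounded coordinates do not depend on its unrounded ones.

Let $h\ge2$, and let $\hat x$ be a hybrid in which $\cN_{h-1}$ and all later groups are unrounded. Consider
\[
F_s=\delta^{-\min(h,s-1)}\big(\Omega_s(\hat x)+\kappa^s\delta^{s-1}\xi_{s,uv}\big)\qquad(s\text{ long}).
\]
Since $\Theta\to\phi\phi^\top$, equations \eqref{eq:omega} and \eqref{eq:sizes} give, for $h\le t$,
\begin{align*}
\partial\Omega_s/\partial x_{h,uC_1}&=\delta^h\big(\rho^{-h}\,\one(s>h)+o(1)\big),\\
\partial\Omega_s/\partial x_{h-1,C_1C_2}&=\delta^h\big(2\rho^{1-h}\max(s-h,0)+o(1)\big).
\end{align*}
The factor $s-h$ counts the positions available to $N_{h-1}$ in the leading terms.

Choose the coordinates $\xi'$ as follows. For each long $s\le h+1$ take $\xi_{s,uv}$. If exactly one long length exceeds $h+1$, add $\xi_{h,uC_1}$. If two do, take $\xi_{h,uC_1}$ and $\xi_{h-1,C_1C_2}$. The Jacobian of $(F_s)$ in $\xi'$ tends to a constant invertible matrix. In the last case this is because $t\ne t'$, and in the other cases the matrix is triangular. By Lemma~\ref{lem:pert}, two such hybrids give close laws whenever their values of $\Omega_s$ differ by $o(\delta^h)$.

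We now undo the rounding one group at a time, starting from the last.
\begin{itemize}
\item Undoing $\cN_j$ moves $\hat x$ by $O(\delta^{j+1})$, and so moves $\Omega_s$ by $O(\delta^{2j+2})$. This is $o(\delta^h)$ for $h=j+2$ and every $j\ge1$.
\item Undoing $\cU_j$ moves $\Omega_s$ by $O(\delta^{2j})$. This is $o(\delta^h)$ for $h=j+1$, provided that $j\ge2$.
\end{itemize}
In both cases $\cN_{h-1}$ and all later groups are already unrounded, as required.

At the end only $\cU_1$ is rounded. Then $\Omega_s(\hat x)-\Omega_s^0$ equals $\delta^2$ times a fixed linear form in the coordinates $\cN_1\cup\cU_2$, up to $o(\delta^2)$. One more application of Lemma~\ref{lem:pert}, with $h=2$, gives \eqref{eq:model}. The forms $\zeta_s$ are linearly independent because the limiting Jacobian is invertible. They are independent of the coordinates in $\cU_1$ by Lemma~\ref{lem:clt}(ii). Finally, Theorem~\ref{thm:llt} lets us replace the rounded coordinates in $\cU_1$ by those of the graph.
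\end{proof}

We next evaluate $\Omega_s^0$. Let $d_u,d_v$ be the degrees, so that $\phi^\top U_1=d_u/\lambda-1$ and $\phi^\top V_1=d_v/\lambda-1$. The terms of order $\delta$ in \eqref{eq:omega} sum to $\phi^\top U_1+\phi^\top V_1+O(\delta\theta^{s-1})$. In the terms of order $\delta^2$ we may replace $\Theta$ by $\phi\phi^\top$ at a cost of $o(\delta^2)$. For $s\ge3$ they then give $(\phi^\top U_1)(\phi^\top V_1)$ and a combination of the means of $\phi^\top U_2$, $\phi^\top V_2$, $\phi^\top N_1\phi$ and $\phi^\top N_2\phi$. All vertices of the model are alike, so these means do not depend on the hypothesis. Therefore
\begin{equation}\label{eq:deg}
\begin{aligned}
\Omega_2^0&=d_ud_v/\lambda^2+\chi\theta^2+o(\delta),\\
\Omega_s^0&=d_ud_v/\lambda^2+\chi\theta^s+\gamma_s\delta^2+O(\delta\theta^{s-1})+o(\delta^2)\qquad(s\ge3),
\end{aligned}
\end{equation}
where the numbers $\gamma_s$ are bounded and are the same under both hypotheses.

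Given $A_{uv}$, the two degrees are independent sums of Bernoulli variables. Changing the hypothesis changes one mean in each sum by $p-q$. So the two laws of $(d_u,d_v)$ are close.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We show that in the model \eqref{eq:model}, under either hypothesis, the scores have density at least $c\prod_s\delta^{-\beta_s}$ on the box $\{|S_s|\le\delta^{\beta_s}\text{ for all }s\in T\}$. The two laws then share a constant amount of mass, and rounding cannot reduce it.

If $T=\{2\}$, then $S_2/\delta=O(1)+\zeta_2$ and the bound is immediate. Let $t\ge3$ and fix a point $\sigma$ in the box. The $2k$ coordinates in $\cU_1$ are independent normalized binomials. With probability bounded below, all those other than $x_{1,uC_1}$ lie in $[-1,1]$. Condition on such values.

By \eqref{eq:omega}, $\Omega_t^0$ is an affine function of the number of neighbors of $u$ in $C_1$, with slope $(1+o(1))/\lambda$. By \eqref{eq:regime} it equals $1+O(\delta)$ at the mean of that number. So some integer within $O(\sqrt n)$ of the mean gives $\Omega_t^0-1=\sigma_t+O(\delta^2)$. By the de Moivre--Laplace theorem, this integer has probability at least $c\delta$.

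On this event the scores are Gaussian. Measure $S_t$ in units of $\delta^2$ and every other $S_s$ in units of $\delta^{\beta_s}$. In these units the covariance matrix has a nonsingular limit, and by \eqref{eq:regime} and \eqref{eq:deg} the mean is within $O(1)$ of $\sigma$. So the conditional density at $\sigma$ is at least $c\delta^{-2}\prod_{s\ne t}\delta^{-\beta_s}$. Multiplying by $c\delta$ gives the bound, since $\beta_t=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Now $\tau^s=o(\delta^{\beta_s})$ for all $s\in T$. Outside the exceptional cases we also have $\tau^t=o(\delta^{\min(2,t-1)})$. This is clear if $T=\{2\}$ or $t'\ge3$. If $t'=2$ and $t\ge4$, it follows from $\tau^2=o(\delta)$.

So in \eqref{eq:model} and \eqref{eq:deg}, every term $\chi\theta^s$ and every error term is of smaller order than the Gaussian term added to it, and can be dropped. What remains is the same function of $(d_u,d_v,\zeta)$ under both hypotheses.
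\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Let $r=t-2\ge3$. The assumption gives $\theta^r=O(\delta^{r-1})$. For long $s$, both $\theta^s$ and $\delta\theta^{s-1}$ are then $o(\delta^2)$. So the two laws of $(\omega_{t-1},\omega_t)$ in \eqref{eq:model} are close. Since $t-1\ge4$, this pair is independent of the short scores.

For $s<r$ we have $\theta^s=o(\delta^{s-1})$. It remains to compare two Gaussian vectors $(S_s/\delta^{s-1})_{2\le s\le r}$ with the same covariance. Up to $o(1)$, their means differ only in the last coordinate, by $k\theta^r/\delta^{r-1}$. By Lemma~\ref{lem:clt}(ii), that coordinate has conditional variance $\rho^{-2r}(\rho(1-\rho))^r$ given the others. The ratio of the shift to the conditional standard deviation tends to $\ell$, so the total variation distance tends to $2\Phi(\ell/2)-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arith}]
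The assumption says that $k\lambda\theta^t\to\ell$. As $t\ge3$, it implies $\delta\theta^{t-1}=o(\delta^2)$. By \eqref{eq:model} and \eqref{eq:deg}, the variable $\lambda\omega_t$ of the model is close to
\[
\frac{d_ud_v}{\lambda}+\frac{\chi\ell}{k}+\rho(\gamma_t+\zeta_t).
\]
The middle term differs by exactly $\ell$ between the hypotheses.

Suppose that $\ell$ is an integer. Then $(d_u+\ell,d_v)$ is close to $(d_u,d_v)$, and this substitution adds $\ell+o(1)$ to the first term, in probability. The Gaussian term absorbs the $o(1)$, so the two laws are close.

Suppose that $\ell$ is not an integer, and consider the bounded statistic $\e(\lambda\omega_t)$. Rounding $w_t$ changes it by $O(n\lambda^{1-t})=o(1)$. We have
\[
\frac{d_ud_v}{\lambda}=d_u+d_v-\lambda+\frac{(d_u-\lambda)(d_v-\lambda)}{\lambda}.
\]
The integer $d_u+d_v$ does not affect the statistic. The last term converges in law to $1-\rho$ times a product of two independent standard normal variables. Hence under both hypotheses
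\[
|\E\,\e(\lambda\omega_t)|\to\frac{\exp(-2\pi^2\rho^2\Var\zeta_t)}{\sqrt{1+4\pi^2(1-\rho)^2}}>0,
\]
while the ratio of the two expectations tends to $\e(\ell)\ne1$. So the total variation distance stays bounded away from zero, although the constant may be very small.
\end{proof}

\section{Conclusions}
\label{sec:concl}

We determined the gap at which any fixed set of walk counts can classify a pair of vertices in the planted partition model. Length 2 is optimal when only one count is available, because longer counts are dominated by a fluctuating geometric sequence. Two additional counts remove that sequence, and longer walks then give better thresholds.

Our results assume dense graphs, equal cluster sizes and constant lengths. It would be interesting to treat sparse graphs and lengths that grow with $n$. Another open question is the threshold for a partitioner that may combine the counts from an arriving vertex to a growing number of representatives.

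\end{document}
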